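# On dual certificates and the prediction loss of the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalalyan, Hebiri and Lederer proved a sharp oracle inequality that relates the prediction loss of the Lasso to the correlations of the covariates. We give a simpler proof, with the same constants. A quadratic identity reduces the problem to finding one vector that is close to the noise and has prescribed correlations with the covariates. Three choices of this vector give their fast rate, their slow rate and their bound for total variation denoising. The last of these needs no projection, chi-squared bound or compatibility factor. We also give a short proof that their lower bound holds for every realization of the noise.

## 1. Introduction

Oracle inequalities with leading constant one and a fast remainder term were obtained for the Lasso in [5] and refined in [10]. Dalalyan, Hebiri and Lederer [2] then showed that these bounds improve when all covariates lie close to the span of a few of them. Their result is strong enough to treat total variation penalties, and later work on such penalties builds on their proof [7, 8]. In this paper, we reach the same conclusions by a shorter route.

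We keep the setting of [2]. The observations are
$$
y=X\beta^*+\xi,\qquad \xi\sim\mathcal N_n(0,\sigma^2I_n),
$$
where $X=(x^1,\dots,x^p)\in\mathbb R^{n\times p}$ is deterministic and $\|x^j\|_2^2\le n$ for all $j$. For $\lambda>0$, the Lasso is any vector
$$
\hat\beta\in\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\}.\tag{1}
$$

We make four contributions.

1. We prove the main result of [2], the oracle inequality with weighted compatibility factors (Theorem 3 there), in both of its forms. Earlier proofs carry the random estimation error through a chain of inequalities. Here the estimator is eliminated in the first step, and what remains is to add two vectors.

2. We obtain the slow rate bound (Theorem 4 there) by leaving out one of the two vectors.

3. We prove the fast rate for total variation denoising directly, with smaller constants. One explicit formula replaces the general oracle inequality, the computation of the weights and the lower bound on the compatibility factor.

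4. We show that the counterexample of [2] has loss at least $(2n)^{-1/2}$ for all tuning parameters and all realizations of its noise. The proof does not require solving (1).

The upper bounds and the counterexample are due to [2]; our subject is their proofs. We use no result of that paper. Besides elementary inequalities, we need only the optimality conditions for (1) and the strict separation of two disjoint compact convex sets in $\mathbb R^p$.

### 1.1. Notation

We write $[k]=\{1,\dots,k\}$, $t_+=\max(t,0)$, $\langle a,b\rangle_n=a^\top b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. The prediction loss is $\ell(\beta)=\|X(\beta-\beta^*)\|_n^2$. A subscript $T\subset[p]$ selects coordinates or columns, and $\Pi_T$ is the orthogonal projector onto the span of $\{x^j:j\in T\}$. The correlations enter through
$$
\omega_j=\|(I_n-\Pi_T)x^j\|_n,\qquad \rho_T=\max_{j\in[p]}\omega_j\le1.
$$
The vector $\omega$ depends on $T$ and vanishes on $T$. We fix $\delta\in(0,1)$ throughout and put
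$$
\tau=\sigma\sqrt{\frac{2\log(p/\delta)}n},\qquad R_T=\frac{2\sigma^2\big(|T|+2\log(1/\delta)\big)}n .
$$

### 1.2. Outline of the paper

Section 2 states the deterministic inequality behind the oracle bounds. Section 3 contains the main theorem and the total variation example. Sections 4 and 5 treat the counterexample and the slow rates. Section 6 compares the arguments with earlier ones, and Section 7 concludes. All proofs are in Section 8.

## 2. Bounds for arbitrary noise

The results of this section hold for every $\xi\in\mathbb R^n$. The idea is to replace the noise by a more convenient vector $z$ and to pay the squared distance between the two. For $z\in\mathbb R^n$, define
$$
G_z(\beta)=\lambda\|\beta\|_1-\langle z,X\beta\rangle_n=\sum_{j=1}^p\big(\lambda|\beta_j|-\langle z,x^j\rangle_n\beta_j\big).
$$
Given $T\subset[p]$ and $s\in\{\pm1\}^T$, call $z$ a *certificate for* $(T,s)$ if
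$$
\langle z,x^j\rangle_n=\lambda s_j\quad(j\in T),\qquad |\langle z,x^j\rangle_n|\le\lambda\quad(j\notin T).
$$

**Proposition 1.** *For all $\bar\beta\in\mathbb R^p$ and $z\in\mathbb R^n$,*
$$
\ell(\hat\beta)+2G_z(\hat\beta)\le\ell(\bar\beta)+2G_z(\bar\beta)+\|\xi-z\|_n^2.\tag{2}
$$
*In particular, if $s_j\bar\beta_j=|\bar\beta_j|$ for $j\in T$ and $z$ is a certificate for $(T,s)$, then*
$$
\ell(\hat\beta)\le\ell(\bar\beta)+4\lambda\|\bar\beta_{T^c}\|_1+\|\xi-z\|_n^2.\tag{3}
$$

Inequality (3) already has the form of a sharp oracle inequality. Since it is deterministic, $z$ may depend on the noise in any way.

For completeness, we also record the bound of [2] on projections of the Lasso. It is not used later.

**Proposition 2** ([2], Theorem 1). *For nonempty $T$, let $\nu_T=\inf_{u\ne0}\sqrt{|T|}\,\|X_Tu\|_n/\|u\|_1$. Then*
$$
\|\Pi_T(X\hat\beta-X\beta^*-\xi)\|_n^2\le\lambda^2|T|/\nu_T^2 .
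$$

## 3. Fast rates under weighted compatibility

We first recall the quantity that governs the fast rates in [2].

**Definition 1.** For $T\subset[p]$, $\gamma\ge1$ and $w\in[0,1]^p$, let
$$
D(u)=\|u_T\|_1-\sum_{j\notin T}\Big(1-\frac{w_j}\gamma\Big)|u_j|.
$$
The *weighted compatibility factor* is
$$
\bar\kappa_{T,\gamma,w}=\inf_{u:\,D(u)>0}\frac{|T|\,\|Xu\|_n^2}{D(u)^2}.
$$
We read $|T|/\bar\kappa_{T,\gamma,w}$ as $0$ if $T$ is empty and as $+\infty$ if $\bar\kappa_{T,\gamma,w}=0$.

**Theorem 1** ([2], Theorem 3). *Let $\gamma\ge1$.*

*(a) If $\lambda=\gamma\tau$, then with probability at least $1-2\delta$,*
$$
\ell(\hat\beta)\le\inf_{\bar\beta\in\mathbb R^p,\;T\subset[p]}\Big\{\ell(\bar\beta)+4\lambda\|\bar\beta_{T^c}\|_1+2R_T+\frac{2\lambda^2|T|}{\bar\kappa_{T,\gamma,\omega}}\Big\}.
$$

*(b) If $\lambda=\gamma\rho_T\tau>0$ for some $T\subset[p]$, and $\bar\omega=\omega/\rho_T$, then with probability at least $1-2\delta$,*
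$$
\ell(\hat\beta)\le\inf_{\bar\beta\in\mathbb R^p}\big\{\ell(\bar\beta)+4\lambda\|\bar\beta_{T^c}\|_1\big\}+2R_T+\frac{2\lambda^2|T|}{\bar\kappa_{T,\gamma,\bar\omega}}.
$$

After substituting the value of $\lambda$, the remainder in (b) is exactly that of [2]. The remainder in (a) is slightly smaller, since [2] has $\log(p/\delta)$ where $R_T$ has $\log(1/\delta)$. The statement in [2] assumes $\gamma>1$.

The proof applies (3) to
$$
z=(I_n-\Pi_T)\xi+\lambda v.\tag{4}
$$
The first summand is orthogonal to the covariates in $T$. For every other covariate, it uses at most a fraction $w_j/\gamma$ of the permitted correlation $\lambda$, where $w=\omega$ in (a) and $w=\bar\omega$ in (b). The deterministic vector $v$ supplies the signs on $T$ and uses at most the remaining fraction elsewhere. The compatibility factor measures how long such a vector has to be.

**Example 1** (Total variation penalty). Suppose that $y=f^*+\xi$ with $f^*\in\mathbb R^n$. With the convention $f_0=0$, let
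$$
\hat f=\arg\min_{f\in\mathbb R^n}\Big\{\frac1{2n}\|y-f\|_2^2+\lambda\sum_{j=1}^n|f_j-f_{j-1}|\Big\}.\tag{5}
$$
This is (1) with $p=n$, $X_{ij}=\mathbf 1(i\ge j)$ and $f=X\beta$. For nonempty $T\subset[n]$, let $\Delta_T$ be the smallest distance between two points of $T\cup\{n+1\}$. For this design a certificate can be written down, so Theorem 1 is not needed.

**Proposition 3.** *Let $\lambda=\gamma\tau$ with $\gamma\ge1$. With probability at least $1-2\delta$, for all $\bar f\in\mathbb R^n$ and all nonempty $T\subset[n]$,*
$$
\|\hat f-f^*\|_n^2\le\|\bar f-f^*\|_n^2+4\lambda\sum_{j\notin T}|\bar f_j-\bar f_{j-1}|+\frac{4\sigma^2|T|\log(n/\delta)}n\,r_{n,T},
$$
*where $r_{n,T}=4+4\log n+16(\gamma+1)^2n/\Delta_T$.*

Proposition 3 of [2] is the case $\gamma=2$, with the larger factor $3+256(\log n+n/\Delta_{\min,T})$, where $\Delta_{\min,T}\le\Delta_T$. The estimator is displayed there with $1/n$ in place of the factor $1/(2n)$ in (5). That reading corresponds to $\gamma=1$ and is covered as well.

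## 4. Limits of fast rates

The following design, introduced in Section 4 of [2], shows that sparsity alone does not give fast rates.

**Example 2.** Let $n\ge2$, let $m$ be the largest integer less than $\sqrt{2n}$, and let $e_1,\dots,e_n$ be the canonical basis of $\mathbb R^n$. Take $p=2m$ and
$$
x^j=\sqrt{n/2}\,(e_1+e_{j+1}),\qquad x^{m+j}=\sqrt{n/2}\,(e_1-e_{j+1}),\qquad j\in[m].
$$
Let $\beta_1^*=\beta_{m+1}^*=1$, with all other coordinates zero, so that $X\beta^*=\sqrt{2n}\,e_1$.

**Proposition 4.** *For every $\xi\in\mathbb R^n$ and every $\lambda>0$,*
$$
\ell(\hat\beta)\ge\min\Big\{\frac2{m+1},\ \frac1n\sum_{j=1}^m\xi_{j+1}^2\Big\}.
$$
*In particular, $\ell(\hat\beta)\ge(2n)^{-1/2}$ whenever $\xi\in\{\pm1\}^n$.*

In [2] the noise is uniform on $\{\pm1\}^n$, and half of this bound is shown to hold with probability at least $1/2$.

## 5. Slow rates for correlated covariates

Taking $v=0$ in (4) gives a bound with no compatibility factor.

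**Theorem 2** ([2], Theorem 4). *Let $T\subset[p]$, $\gamma\ge1$ and $\lambda\ge\gamma\rho_T\tau$. With probability at least $1-2\delta$,*
$$
\ell(\hat\beta)+\frac{2(\gamma-1)\lambda}\gamma\|\hat\beta\|_1\le\inf_{\bar\beta\in\mathbb R^p}\Big\{\ell(\bar\beta)+\frac{2(\gamma+1)\lambda}\gamma\|\bar\beta\|_1\Big\}+R_T.
$$

The applications of this theorem in [2], such as those to monotone and Hölder signals, are not revisited here.

## 6. Discussion

### 6.1. Comparison with earlier proofs

The proof of Theorem 1 in [2] works with the random vector $u=\hat\beta-\bar\beta$ and has five steps:

1. derive a basic inequality that retains the term $\|Xu\|_n^2$;
2. split the difference of the penalties over $T$ and $T^c$ by triangle inequalities;
3. bound the noise term uniformly in $u$, partly by the Cauchy–Schwarz inequality and partly by a weighted Hölder inequality;
4. apply compatibility to $u$;
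5. absorb the resulting terms into $\|Xu\|_n^2$.

The extensions by Ortelli and van de Geer [7, 8] adapt this argument. In our proof, steps 1 and 5 become one identity that does not involve $T$, the weights or the noise distribution. Steps 2 and 3 are replaced by reading off the correlations of the vector (4). Step 4 becomes a separation argument about the design alone. The projection of the noise and the event on which we work are those of [2].

For Theorem 1 alone the saving in length is moderate, because the original proof takes about a page. It is much larger in the two examples.

For total variation, [2] computes the weights, estimates their increments and bounds the compatibility factor with a random Markov chain of signs. Van de Geer [12] gave a different proof of the compatibility bound. The simplest route we know is that of [8], which uses interpolating vectors. It still passes through the projected dictionary, its weights, a chi-squared bound and the general oracle inequality. The proof of Proposition 3 needs none of these, and its only probabilistic input is a union bound over at most $2n$ Gaussian variables.

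For Example 2, [2] computes Lasso solutions in three ranges of $\lambda$. We only ask whether some pair of coefficients has a common sign.

### 6.2. Relation to previous work on certificates

The closest precedent for Proposition 1 is Lemma 4.2 of Oymak and Hassibi [9]. It bounds the error of a convex denoiser by the distance from the noise to the scaled subdifferential at the true signal. Inequality (2) allows an arbitrary comparison vector and an arbitrary $z$. It can also be derived from the usual basic inequality (see Lemma 1 in [1]) by completing a square, so we claim no novelty for the inequality itself. Arbitrary primal–dual pairs are used in a related way for safe screening [3, 11].

Guntuboyina et al. [4] applied the bound of [9] to total variation. With a suitably tuned penalty and a spacing condition, their longer analysis saves a logarithmic factor over Proposition 3.

The form (4) is familiar from the primal–dual witness method [13], where $v=nX_T(X_T^\top X_T)^{-1}s$. The link between general vectors $v$ and compatibility is due to [8], whose Lemma 2.4 bounds the compatibility factor from below once such a vector is given. We use the converse, which follows from a standard separation argument.

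In Example 1, viewing certificates as paths in a tube is the taut string picture; see [6]. The square-root profile near a jump already appears in the weights of [2] and in the interpolating vectors of [8]. We apply it directly to the partial sums of the noise, and this is what makes the projection unnecessary.

## 7. Conclusions

The fast rate, the slow rate and the fast total variation bound of [2] are three instances of inequality (2). For a general design, the compatibility factor guarantees that a certificate exists near the noise. For a structured design, it can be easier to construct the certificate than to evaluate the factor. It would be interesting to know whether the construction in Example 1 has an equally short analogue for higher-order differences.

## 8. Proofs

Let $r=y-X\hat\beta$ be the residual. The Karush–Kuhn–Tucker conditions for (1) are
$$
|\langle r,x^j\rangle_n|\le\lambda,\qquad\langle r,x^j\rangle_n\,\hat\beta_j=\lambda|\hat\beta_j|,\qquad j\in[p].\tag{6}
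$$
The first two proofs below form the complete proof of the main theorem.

**Proof of Proposition 1.** Put $a=X(\hat\beta-\beta^*)$, $b=X(\bar\beta-\beta^*)$ and $c=\xi-z$, so that $r-z=c-a$. By (6), $G_r(\hat\beta)=0\le G_r(\bar\beta)$. Since $G_z(\beta)=G_r(\beta)+\langle r-z,X\beta\rangle_n$, we get
$$
2G_z(\hat\beta)-2G_z(\bar\beta)\le2\langle c-a,a-b\rangle_n=\|b\|_n^2+\|c\|_n^2-\|a\|_n^2-\|a-b-c\|_n^2.
$$
Dropping the last square gives (2).

If $z$ is a certificate, the $j$th term of $G_z(\beta)$ lies in $[0,2\lambda|\beta_j|]$, and it vanishes for $\beta=\bar\beta$ and $j\in T$. This gives (3). ∎

**Proof of Theorem 1.** The right-hand side in (a) is deterministic, so it suffices to prove the bound for one minimizing set $T$. We may therefore fix $T$ in both parts. Let $w=\omega$ in (a) and $w=\bar\omega$ in (b). In either case, $\tau\omega_j=\lambda w_j/\gamma$. We may assume that $\Gamma=(|T|/\bar\kappa_{T,\gamma,w})^{1/2}$ is finite. By Definition 1, $D(u)\le\Gamma\|Xu\|_n$ for all $u$.

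*The design.* For each $s\in\{\pm1\}^T$, there is a vector $v$ with $\|v\|_n\le\Gamma$ such that $X^\top v/n$ lies in the box
$$
Q=\{q\in\mathbb R^p:\ q_j=s_j\text{ for }j\in T,\ \ |q_j|\le1-w_j/\gamma\text{ for }j\notin T\}.
$$
Otherwise some $u$ would strictly separate the compact convex sets $\{X^\top v/n:\|v\|_n\le\Gamma\}$ and $Q$, giving the contradiction
$$
\Gamma\|Xu\|_n<\min_{q\in Q}u^\top q=\sum_{j\in T}s_ju_j-\sum_{j\notin T}\Big(1-\frac{w_j}\gamma\Big)|u_j|\le D(u).
$$

*The noise.* Let $\zeta=(I_n-\Pi_T)\xi$. With probability at least $1-2\delta$,
$$
|\langle\zeta,x^j\rangle_n|\le\tau\omega_j\ \text{ for all }j\in[p],\qquad\|\Pi_T\xi\|_n^2\le R_T.\tag{7}
$$
Indeed, $\langle\zeta,x^j\rangle_n\sim\mathcal N(0,\sigma^2\omega_j^2/n)$, and $\mathbf P(|N|>t)\le e^{-t^2/2}$ for a standard Gaussian $N$ and $t\ge0$. So each of the first $p$ bounds fails with probability at most $\delta/p$. Next, $S=\|\Pi_T\xi\|_2^2/\sigma^2$ is chi-squared with at most $|T|$ degrees of freedom, so $\mathbf Ee^{S/4}\le2^{|T|/2}\le e^{|T|/2}$. Markov's inequality gives $\mathbf P\big(S>2|T|+4\log(1/\delta)\big)\le\delta$.

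*The sum.* Assume (7). Given $\bar\beta$, choose $s$ with $s_j\bar\beta_j=|\bar\beta_j|$ on $T$, take the corresponding $v$, and set $z=\zeta+\lambda v$. For $j\in T$ we have $\langle z,x^j\rangle_n=\lambda s_j$. For $j\notin T$ we have
$$
|\langle z,x^j\rangle_n|\le\lambda w_j/\gamma+\lambda(1-w_j/\gamma)=\lambda.
$$
Thus $z$ is a certificate for $(T,s)$, and
$$
\|\xi-z\|_n^2=\|\Pi_T\xi-\lambda v\|_n^2\le2R_T+2\lambda^2\Gamma^2.
$$
Both claims follow from (3). ∎

**Proof of Theorem 2.** On the event (7), $|\langle\zeta,x^j\rangle_n|\le\tau\rho_T\le\lambda/\gamma$ for all $j$. Hence, for every $\beta$,
$$
(1-1/\gamma)\lambda\|\beta\|_1\le G_\zeta(\beta)\le(1+1/\gamma)\lambda\|\beta\|_1.
$$
Apply (2) with $z=\zeta$, and use $\|\xi-\zeta\|_n^2\le R_T$. ∎

**Proof of Proposition 2.** We may assume $\nu_T>0$. The vector to be bounded is $-\Pi_Tr$. Write $\Pi_Tr=X_Tu$. By (6),
$$
\|\Pi_Tr\|_n^2=\langle r,X_Tu\rangle_n\le\lambda\|u\|_1\le\lambda\sqrt{|T|}\,\|\Pi_Tr\|_n/\nu_T,
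$$
and the claim follows. ∎

**Proof of Proposition 3.** As in Theorem 1(a), the bound is deterministic, so we may fix $T$. Write $\Delta=\Delta_T$ and
$$
W_j=\langle\xi,x^j\rangle_n=\frac1n\sum_{i\ge j}\xi_i.
$$
Each $j$ is at distance less than $\Delta/2$ from at most one $k\in T$. A union bound over at most $2n$ Gaussian variables therefore shows that, with probability at least $1-2\delta$,
$$
|W_j|\le\tau\quad(j\in[n]),\qquad|W_j-W_k|\le\tau\sqrt{|j-k|/n}\quad(j\in[n],\ k\in T,\ |j-k|<\Delta/2).\tag{8}
$$

*Construction.* Assume (8) and fix $s\in\{\pm1\}^T$. We add to the path $W$ one bump at each $k\in T$, just large enough to reach $\lambda s_k$. Set
$$
\psi(d)=\tau\sqrt{\frac dn}+\frac{2(\lambda+\tau)d}\Delta,\qquad H_j=\sum_{k\in T}s_k\big(\lambda-s_kW_k-\psi(|j-k|)\big)_+,\quad j\in[n+1].
$$
Since $0\le\lambda-s_kW_k\le\lambda+\tau$, the $k$th bump vanishes when $|j-k|\ge\Delta/2$. So the bumps have disjoint supports and $H_{n+1}=0$. Define $z_i=\xi_i+n(H_i-H_{i+1})$ for $i\in[n]$. Then $\langle z,x^j\rangle_n=W_j+H_j$.

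*The vector $z$ is a certificate.* For $k\in T$, we have $W_k+H_k=\lambda s_k$. If $H_j=0$, then $|W_j+H_j|\le\tau\le\lambda$. If the $k$th bump is nonzero at $j$, then (8) gives
$$
-\lambda\le s_kW_j\le s_k(W_j+H_j)=\lambda+s_k(W_j-W_k)-\psi(|j-k|)\le\lambda.
$$

*Distance to the noise.* Between distances $d-1$ and $d$ from its center, on either side, a bump changes by at most
$$
\psi(d)-\psi(d-1)\le\frac{\tau}{\sqrt{nd}}+\frac{2(\lambda+\tau)}\Delta,
$$
and it does not change for $d>\Delta$. Each increment $H_i-H_{i+1}$ involves at most two bumps. Using $(a+b)^2\le2a^2+2b^2$ twice, and $\Delta\le n$, we obtain
$$
\begin{aligned}
\|\xi-z\|_n^2=n\sum_{i=1}^n(H_i-H_{i+1})^2
&\le4n|T|\sum_{d=1}^\Delta\Big(\frac{2\tau^2}{nd}+\frac{8(\lambda+\tau)^2}{\Delta^2}\Big)\\
&\le8\tau^2|T|\Big(1+\log n+4(\gamma+1)^2\frac n\Delta\Big)=2\tau^2|T|\,r_{n,T}.
\end{aligned}
$$
The event (8) does not depend on $s$. Hence (3) applies on it to every $\bar f$, with $\bar\beta_j=\bar f_j-\bar f_{j-1}$. ∎

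**Proof of Proposition 4.** The correlations of $r$ with $x^j$ and $x^{m+j}$ are $(r_1\pm r_{j+1})/\sqrt{2n}$. Thus (6) gives
$$
|r_1|+|r_{j+1}|\le\sqrt{2n}\,\lambda,\qquad j\in[m].\tag{9}
$$
Put $g=X\hat\beta$ and $a=g-\sqrt{2n}\,e_1=\xi-r$, so that $\ell(\hat\beta)=\|a\|_2^2/n$.

Suppose first that $\hat\beta_k\hat\beta_{m+k}>0$ for some $k\in[m]$. By (6), the two corresponding correlations both equal $\lambda$ or both equal $-\lambda$. Hence $|r_1|=\sqrt{2n}\,\lambda$, and (9) forces $r_{j+1}=0$ for every $j\in[m]$. So $a_{j+1}=\xi_{j+1}$ for these $j$, and $\ell(\hat\beta)\ge n^{-1}\sum_{j=1}^m\xi_{j+1}^2$.

Otherwise, $|\hat\beta_j+\hat\beta_{m+j}|\le|\hat\beta_j-\hat\beta_{m+j}|$ for every $j\in[m]$. Summing over $j$ gives $|g_1|\le\sum_{j=1}^m|g_{j+1}|$. Therefore
$$
\sqrt{2n}\le|a_1|+|g_1|\le\sum_{i=1}^{m+1}|a_i|\le\sqrt{m+1}\,\|a\|_2,
$$
that is, $\ell(\hat\beta)\ge2/(m+1)$.

Finally, for $n\ge2$ we have $\sqrt{n/2}\le\sqrt{2n}-1\le m<\sqrt{2n}$. Hence $m/n\ge(2n)^{-1/2}$ and $2/(m+1)\ge1/m\ge(2n)^{-1/2}$, which proves the last claim. ∎
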